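\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MS}{\operatorname{MS}}
\newcommand{\FB}{\operatorname{FB}}

\begin{document}

\begin{center}
{\bf\Large Mel-Spectrograms and Time-Averaged Filter Banks:\\[1mm]
A Short Proof of the Error Estimate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract:
D\"orfler, Grill, Bammer and Flexer bounded the difference between a mel-spectrogram and the time-averaged squared output of a filter bank by the distance between two weighted ambiguity functions. Their proof relies on the theory of Gabor multipliers and spreading functions. We give a half-page proof that needs only Plancherel's theorem, Poisson summation and the Cauchy--Schwarz inequality. It covers arbitrary windows and sampling parameters, on the real line and in $\C^N$, and yields the optimal constant. The printed form of the estimate omits a reflection of the filter and the normalization of two periodizations. We restore both and show by examples that this is necessary.

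\section{Introduction}

Neural networks for audio commonly take a \emph{mel-spectrogram} as input, that is, a spectrogram averaged over frequency bands. Similar features arise if one filters the signal, takes the squared modulus and averages over time. And\'en and Mallat \cite[Section II-B]{AM} explained this similarity by treating the analysis window as nearly constant on the support of each filter. The connection continues to be used in the design of audio front-ends, cf.~\cite{ISAC}.

D\"orfler, Grill, Bammer and Flexer turned the observation into an error estimate for sub-sampled transforms \cite[Theorem 4.2]{DGBF}. They write each feature as the quadratic form of a Gabor multiplier and pass to the spreading representation of operators \cite{FK}. They then quote the formula of D\"orfler and Torr\'esani \cite{DT} for a multiplier's spreading function, and evaluate it by means of symplectic Fourier transforms and Dirac combs. Skrettingland \cite[Example 4.1 and Section 5]{Sk} later placed these tools within quantum harmonic analysis on lattices, and a finite version of the multiplier formula is given in \cite[Proposition 6.3]{BBCFS}. We know of no earlier proof of the estimate that avoids this operator theory.

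Here we show that the operators can be left out. The argument has three steps:
\begin{itemize}
\item A squared coefficient $|\langle f,u\rangle|^2$ is the inner product of the ambiguity functions of $u$ and $f$.
\item Shifting $u$ in time or frequency multiplies its ambiguity function by an exponential.
\item The difference of the two features is therefore a single inner product, to which the Cauchy--Schwarz inequality applies.
\end{itemize}
These facts are classical. The first is a case of Moyal's identity, see \cite{Mo} and \cite[Theorem 3.2.1]{Gr}. Together with the second, it gives the relation between spectrograms and ambiguity functions known from radar theory and Cohen's class, cf.~\cite{Su,Co}. The concluding use of Cauchy--Schwarz is the same as in \cite{DGBF}. Our contribution is the direct route from these facts to the estimate. We prove the first two as well, so that no result from time-frequency analysis is quoted.

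Section~\ref{Sec:TF} fixes the notation. Section~\ref{Sec:Mel} states the theorem and compares it with the printed version, and Section~\ref{Sec:Disc} compares the two proofs. The complete proof is Appendix~\ref{App}.

\section{Time-frequency concepts}\label{Sec:TF}

Both $\cH=L^2(\R)$ and $\cH=\C^N$ occur as signal spaces in \cite{DGBF}, and we treat them together. Formulas are written for the line, with sampling parameters $\alpha,\beta>0$. For $\C^N$ they are to be read as follows. Time and frequency range over $\Z/N\Z$, integrals are sums, and $e^{2\pi i t\xi}$ stands for $e^{2\pi i t\xi/N}$. The parameters $\alpha,\beta$ divide $N$, translations by $k/\alpha$ and $l/\beta$ stand for translations by $kN/\alpha$ and $lN/\beta$, and lattice sums count each point once.

Let $\kappa=1$ on the line and $\kappa=N^{-1/2}$ for $\C^N$, so that the Fourier transform
\[
\cF(f)(\xi)=\kappa\int f(t)e^{-2\pi i t\xi}\,dt
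\]
is unitary. We write
\[
T_xf(t)=f(t-x),\qquad M_\xi f(t)=e^{2\pi i t\xi}f(t),\qquad \check f(t)=\overline{f(-t)}.
\]
The short-time Fourier transform (STFT) with window $g$ and the output of a filter $h$ are the inner products
\begin{equation}\label{eq:ip}
\cV_gf(x,\xi)=\langle f,M_\xi T_xg\rangle,\qquad (f\ast h)(x)=\langle f,T_x\check h\rangle .
\end{equation}
The \emph{ambiguity function} of $g$ is $\cV_gg$.

Averaging will be carried out with a weight $\Lambda$ in frequency and a weight $\varpi$ in time, whose samples $\Lambda(\beta k)$ and $\varpi(\alpha l)$ are absolutely summable. For these, Poisson's summation formula reads
\begin{equation}\label{eq:Poisson}
\begin{aligned}
\frac1\beta\sum_l T_{\frac l\beta}\cF^{-1}(\Lambda)(x)&=\kappa\sum_k\Lambda(\beta k)\,e^{2\pi i\beta kx},\\
\frac1\alpha\sum_k T_{\frac k\alpha}\cF(\varpi)(\xi)&=\kappa\sum_l\varpi(\alpha l)\,e^{-2\pi i\alpha l\xi}.
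\end{aligned}
\end{equation}
We recall the reason for the first line; the second is symmetric. In $\C^N$, insert the definition of $\cF^{-1}$ and use that $\frac1\beta\sum_{l=0}^{\beta-1}e^{-2\pi i jl/\beta}$ is $1$ if $\beta$ divides $j$ and $0$ otherwise. On the line, let $\Lambda$ be the Fourier transform of an integrable function, as triangles, Hann windows and Gaussians are. The left side is then locally integrable with period $1/\beta$, and its $k$-th Fourier coefficient is $\int_\R\cF^{-1}(\Lambda)(x)e^{-2\pi i\beta kx}dx=\Lambda(\beta k)$. Hence the two sides agree almost everywhere. For rougher weights, such as rectangles, the left sides need not converge absolutely, and we take the right sides as their meaning.

\section{The mel-spectrogram and its filter bank approximation}\label{Sec:Mel}

Let $g\in\cH$ be a window. For each channel $\nu$ in an index set $\mathcal I$, let $h_\nu\in\cH$ be a filter and let $\Lambda_\nu,\varpi_\nu$ be weights with absolutely summable samples.\footnote{This is no restriction in $\C^N$, or for compactly supported weights on the line. Non-summable weights are treated in Remark~\ref{Rem:nonsum}.} For a signal $f\in\cH$ and a time $b\in\alpha\Z$, the two features are:
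\begin{enumerate}
\item the spectrogram averaged over frequency,
\begin{equation}\label{eq:MS}
\MS_g(f)(b,\nu)=\sum_k|\cV_gf(b,\beta k)|^2\,\Lambda_\nu(\beta k);
\end{equation}
\item the squared filter output averaged over time,
\begin{equation}\label{eq:FB}
\FB_{h_\nu}(f)(b,\nu)=\sum_l|(f\ast h_\nu)(\alpha l)|^2\,\varpi_\nu(\alpha l-b).
\end{equation}
\end{enumerate}
The main theorem of \cite{DGBF}, with the two corrections explained in Section~\ref{Sec:Ex}, is the following.

\begin{theorem}\label{Th}
Set
\begin{equation}\label{eq:M}
\cM^\nu(x)=\frac1\beta\sum_lT_{\frac l\beta}\cF^{-1}(\Lambda_\nu)(x),\qquad
\cM^\nu_F(\xi)=\frac1\alpha\sum_kT_{\frac k\alpha}\cF(\varpi_\nu)(\xi).
\end{equation}
Then every $f\in\cH$ and every $(b,\nu)\in\alpha\Z\times\mathcal I$ satisfy
\begin{equation}\label{eq:main}
|\MS_g(f)(b,\nu)-\FB_{h_\nu}(f)(b,\nu)|
\le\big\|\cV_gg\cdot\cM^\nu-\cV_{\check h_\nu}\check h_\nu\cdot\cM^\nu_F\big\|_2\,\|f\|_2^2 .
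\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{App}. It shows that the function inside the norm is a weighted sum of ambiguity functions, and that its inner product with $\kappa\cV_ff$ is exactly the error at $b=0$. This also settles when the two features coincide. Sufficiency in the next statement corresponds to \cite[Corollary 4.4]{DGBF}.

\begin{corollary}\label{Cor}
Fix $\nu\in\mathcal I$. The equality $\MS_g(f)(b,\nu)=\FB_{h_\nu}(f)(b,\nu)$ holds for all $f\in\cH$ and $b\in\alpha\Z$ if and only if
\[
\cV_gg\cdot\cM^\nu=\cV_{\check h_\nu}\check h_\nu\cdot\cM^\nu_F\quad\text{almost everywhere.}
\]
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{eq:main}. If the features coincide, then by \eqref{eq:err} the difference $E$ of the two sides is orthogonal to all ambiguity functions. By \eqref{eq:E} it lies in their closed span, so $E=0$.
\end{proof}

\subsection{The printed statement and two examples}\label{Sec:Ex}

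The statement in \cite{DGBF} has $h_\nu$ in place of $\check h_\nu$, and lacks the factors $1/\beta$ and $1/\alpha$ in \eqref{eq:M}. Both differences are slips at the end of the proof given there. That proof works with $\check h_\nu$ and with the Fourier series in \eqref{eq:Poisson}, and so arrives at precisely the bound \eqref{eq:main}. The reflection and the factors are lost when this bound is rewritten.

The reflection has no effect if $\cF(h_\nu)$ is real, since then $\check h_\nu=h_\nu$. This is the case for the filters constructed in \cite[Section 4]{DGBF}. For such filters and $\alpha=\beta=1$, Theorem~\ref{Th} is literally the printed statement. In general the printed statement is false, and each correction is needed.

To see this, choose weights with samples $\Lambda_\nu(\beta k)=\delta_{k,0}$ and $\varpi_\nu(\alpha l)=c\,\delta_{l,0}$, for instance narrow triangles. By \eqref{eq:Poisson}, $\cM^\nu=\kappa$ and $\cM_F^\nu=c\kappa$. Let $b=0$ and $f=g=h_\nu$ with $\|g\|_2=1$. Then $\|\kappa\cV_gg\|_2=1$ by \eqref{eq:Moyal}, so the printed bound equals $|\beta-c\alpha|$, whereas the actual error is
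\[
\big|1-c\,|\langle g,\check g\rangle|^2\big| .
\]

\begin{example}[Normalization and sharpness]
If $g$ is real and even, both sides of \eqref{eq:main} equal $|1-c|$. The constant in Theorem~\ref{Th} is therefore optimal on every lattice. For $\alpha\ne\beta$ and $c=\beta/\alpha$, the error is positive but the printed bound is $0$.
\end{example}

\begin{example}[Reflection]
Let $g$ be supported in $[0,1]$ on the line, or at the point $1$ in $\C^N$ with $N\ge3$. Then $\langle g,\check g\rangle=0$ and the error is $1$. For $c=\beta/\alpha$ the printed bound is again $0$, even if $\alpha=\beta=1$.
\end{example}

\section{Discussion and perspectives}\label{Sec:Disc}

The proof in \cite{DGBF} already uses Poisson summation, the Cauchy--Schwarz inequality and, on the line, the identity $\|\cV_ff\|_2=\|f\|_2^2$. The computation behind this last identity, carried out for two functions instead of one, is \eqref{eq:Moyal}. Together with the rule for the Fourier transform of a translate, it replaces all the remaining ingredients: the two Gabor multipliers, the spreading representation and its pairing formula, the multiplier formula of \cite{DT}, and the symplectic Fourier transforms of the masks. What is left of the multiplier formula is the extraction of a common factor from each sum in \eqref{eq:E}.

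The lattice serves only to move $b$ to $0$ and to write the two exponential sums as periodizations. If these sums are kept as they are, the same proof applies at $b=0$ to arbitrary sampling points, for example to a filter bank with a different stride in each channel.

\appendix
\section{Proof of Theorem~\ref{Th}}\label{App}

We fix $\nu$ and drop it from the notation. Since $b\in\alpha\Z$, both features of $f$ at time $b$ equal those of $T_{-b}f$ at time $0$. We may therefore assume $b=0$.

For $u\in\cH$, let $Au=\kappa\cV_uu$. This is the Fourier transform in $t$ of $u(t)\overline{u(t-x)}$, a function of $(x,t)$ with $L^2$-norm $\|u\|_2^2$. Plancherel's theorem in $t$ and the substitution $s=t-x$ give
\begin{equation}\label{eq:Moyal}
\|Au\|_2=\|u\|_2^2,\qquad
\langle Au,Af\rangle=\iint u(t)\overline{u(s)}\;\overline{f(t)}f(s)\,ds\,dt=|\langle f,u\rangle|^2 .
\end{equation}

Replacing $u$ by $M_\omega u$ multiplies $u(t)\overline{u(t-x)}$ by $e^{2\pi i\omega x}$, and replacing $u$ by $T_au$ translates it by $a$ in $t$. Thus $A(M_\omega u)=e^{2\pi i\omega x}Au$ and $A(T_au)=e^{-2\pi ia\xi}Au$. With \eqref{eq:Poisson} we obtain
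\begin{equation}\label{eq:E}
\begin{aligned}
E&:=\sum_k\Lambda(\beta k)\,A(M_{\beta k}g)-\sum_l\varpi(\alpha l)\,A(T_{\alpha l}\check h)\\
&\phantom{:}=Ag\cdot\sum_k\Lambda(\beta k)e^{2\pi i\beta kx}-A\check h\cdot\sum_l\varpi(\alpha l)e^{-2\pi i\alpha l\xi}\\
&\phantom{:}=\cV_gg\cdot\cM-\cV_{\check h}\check h\cdot\cM_F .
\end{aligned}
\end{equation}

Since the samples of the weights are summable, the series defining $E$ converge absolutely, both pointwise and in $L^2$. We may thus take the inner product with $Af$ term by term. By \eqref{eq:Moyal} and \eqref{eq:ip},
\begin{equation}\label{eq:err}
\begin{aligned}
\langle E,Af\rangle
&=\sum_k\Lambda(\beta k)\,|\langle f,M_{\beta k}g\rangle|^2-\sum_l\varpi(\alpha l)\,|\langle f,T_{\alpha l}\check h\rangle|^2\\
&=\MS_g(f)(0)-\FB_h(f)(0).
\end{aligned}
\end{equation}
The Cauchy--Schwarz inequality bounds the modulus of this number by $\|E\|_2\|Af\|_2=\|E\|_2\|f\|_2^2$, which is \eqref{eq:main}. \qed

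\begin{remark}\label{Rem:nonsum}
On the line, the estimate persists for non-summable weights under two assumptions that give its two sides a meaning. First, \eqref{eq:MS} and \eqref{eq:FB} converge absolutely for every $f\in L^2(\R)$. Second, the series in \eqref{eq:E} converge as tempered distributions; this defines the products in \eqref{eq:main}. If $E\notin L^2(\R^2)$, the bound is infinite, so let $E\in L^2(\R^2)$. For a Schwartz function $f$, the function $Af$ is Schwartz as well, so \eqref{eq:err} and hence \eqref{eq:main} hold as before. Both features are continuous in $f\in L^2(\R)$ by the uniform boundedness principle, and \eqref{eq:main} extends by density.
\end{remark}

\end{document}
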